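\documentclass[a4paper]{article}

\usepackage{amsmath,amssymb,amsthm}
\usepackage{natbib}
\bibpunct{(}{)}{;}{a}{,}{,}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathop{\mathbf{E}}}
\newcommand{\eqdef}{\overset{\mbox{\rm\tiny def}}{=}}
\newcommand{\eps}{\varepsilon}
\newcommand{\dis}{\operatorname{dis}}
\newcommand{\sgn}{\operatorname{sgn}}
\newcommand{\im}{\operatorname{Im}}
\newcommand{\Phidis}{\Phi_{\rm dis}}
\newcommand{\hdh}{\mathcal{H}\Delta\mathcal{H}}
\newcommand{\w}{\mathbf{w}}
\newcommand{\vv}{\mathbf{v}}
\newcommand{\uu}{\mathbf{u}}
\newcommand{\x}{\mathbf{x}}
\newcommand{\y}{\mathbf{y}}
\newcommand{\z}{\mathbf{z}}
\newcommand{\g}{\mathbf{g}}
\newcommand{\kk}{\mathbf{k}}
\newcommand{\e}{\mathbf{e}}

\title{A Sharp Converse Theorem for the PAC-Bayesian\\ Domain Disagreement of Linear Classifiers}
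\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The domain adaptation bound of \citet{g15} compares two domains through the
domain disagreement of a posterior. Its use rests on the premise that an
unobservable term is small when this disagreement is small. We ask whether the
premise holds for linear classifiers once the domain disagreement is at most
$\eps$ for \emph{all} Gaussian posteriors with identity covariance. We show that,
over all such domains in all dimensions, the largest change in the disagreement
between two Gibbs classifiers of norm at most $W$ is
\[
(1+o(1))\,\min\Big\{1,\ \tfrac{4}{\pi^2}\,\eps\,\ln W\,\ln\big(W\sqrt{\tau}\big)\Big\},
\qquad \tau=\min\{W,\ln(e/\eps)\},
\]
as $W\to\infty$, uniformly in $\eps$. This gives a linear, dimension-free
inequality that needs no assumption on the domains and whose best constant is
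$(6/\pi^2+o(1))\ln^2W$. Under a shared probit labeling, the same constant is
optimal for bounding the unobservable term. If only the posteriors that are
accurate on the source are inspected, the loss is at least of order $W$.
\end{abstract}


\section{Introduction}

Imagine a committee that has learned to grade essays in one school and is then
sent to another. Nobody there can check its grades, but anybody can count how
often its members disagree. If the count has not changed, it is tempting to
conclude that the new task resembles the old one. A learner doing
\emph{unsupervised domain adaptation} is in the same position: it has labeled
data from a source domain, unlabeled data from a target domain, and it must
judge from the inputs alone whether its predictions carry over.

A classical way to make this judgment is the $\hdh$-divergence
\citep{bendavid}, which is the largest change, between the domains, in the
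disagreement of a pair of classifiers. Later refinements fix the learned
classifier and maximize over the second one
\citep{kuroki,zhang,sicilia,rosenfeld}. The PAC-Bayesian approach of
\citet{g13,g15} needs no second classifier. It draws both voters from one
posterior and calls the resulting change the \emph{domain disagreement}. For
Gaussian posteriors over linear classifiers this quantity has a closed form, and
it serves as the regularizer of the algorithm {\small PBDA}. In exchange, the
bound contains a term $\lambda$ that depends on the posterior and on the target
labels. The algorithm drops this term, on the premise that it is small when the
domain disagreement is. \citet{g16} regard the neglect of such a term as a
weakness, and avoid it with a different bound based on the density ratio of the
domains.

In this paper, we ask how much truth there is in the premise. One posterior
provides one number, and cannot be expected to reveal every shift. But suppose
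that \emph{no} Gaussian posterior has a domain disagreement above $\eps$. How
much can the disagreement between two \emph{different} Gibbs classifiers, such
as a learner and a teacher, change from one domain to the other? To our
knowledge this question has not been considered. The known comparison goes the
other way, and says that the domain disagreement is dominated by the
$\hdh$-divergence.

We determine the answer, leading constant included, for classifiers of norm at
most $W$ and for every $\eps$. It has three features. First, it is at most
$C\eps\ln^2W$, in any dimension, with no additive error and no margin or density
assumption. The premise is thus correct in a uniform sense, up to the squared
logarithm of the Kullback-Leibler divergence. Second, the logarithms are needed:
a classifier can be almost always right on the source and almost always wrong on
the target as soon as $\eps$ reaches $(\pi^2/4+o(1))/\ln^2W$, and no sooner.
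Third, the constant depends on $\eps$. For $\eps=\exp(-W^\beta)$ with
$0<\beta\le1$, the answer is asymptotic to $\frac{4+2\beta}{\pi^2}\eps\ln^2W$.

Section~\ref{sec:setting} fixes the setting and reviews earlier work.
Section~\ref{sec:main} contains the converse theorem, and Section~\ref{sec:da}
applies it to the term $\lambda$, to the $\hdh$-divergence and to finite samples.
Section~\ref{sec:disc} discusses which posteriors must be inspected, and
Section~\ref{sec:conclu} concludes. The longer proofs are in the appendices.


\section{Domain Disagreement and Related Works}
\label{sec:setting}

\subsection{Notations and Setting}

The source and target domains $P_S$ and $P_T$ are distributions over
$X\times\{-1,+1\}$, with marginals $D_S$ and $D_T$. The class $\mathcal H$
consists of the linear classifiers $h_\vv(\x)=\sgn(\vv\cdot\x)$, $\vv\neq\mathbf0$.
They only see the direction of $\x$, so we take $X$ to be the unit sphere of
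$\R^d$. The dimension $d$ is finite and arbitrary.

We write $Z$ for a standard normal variable, $\g$ for a standard normal vector,
and $C$ for absolute constants that may change from line to line. Let
\[
\Phi(a)\eqdef\Pr(Z>a),\qquad M(a)\eqdef1-2\Phi(a),\qquad
\Phidis(a)\eqdef2\Phi(a)\Phi(-a)=\tfrac12\big(1-M(a)^2\big).
\]
As in \citet{langford}, the posterior $\rho_\w$ is $\mathcal N(\w,I_d)$, so that
${\rm KL}(\rho_\w\|\rho_{\mathbf0})=\frac12\|\w\|^2$. The Gibbs classifier $G_\w$
draws $\vv\sim\rho_\w$ and predicts $h_\vv(\x)$. Its mean prediction is
$M(\w\cdot\x)$, and its risk is $R_P(G_\w)=\E_{(\x,y)\sim P}\Phi(y\,\w\cdot\x)$.
Two independent Gibbs classifiers disagree with probability
\[
R_D(G_\w,G_{\w'})=\tfrac12\E_{\x\sim D}\big[1-M(\w\cdot\x)M(\w'\cdot\x)\big].
\]
We denote the change of this probability, and its diagonal, by
\[
Q(\w,\w')\eqdef R_{D_T}(G_\w,G_{\w'})-R_{D_S}(G_\w,G_{\w'}),\qquad
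q(\w)\eqdef Q(\w,\w).
\]
With $\mu\eqdef D_T-D_S$, we have $q(\w)=\int\Phidis(\w\cdot\x)\,d\mu(\x)$. The
domain disagreement of $\rho_\w$ is $\dis_{\rho_\w}(D_S,D_T)=|q(\w)|$.

\subsection{The PAC-Bayesian Domain Adaptation Bound}

Let $e_P(\w)$ be the probability that two independent voters from $\rho_\w$ both
err on an example from $P$. For Gaussian posteriors, the bound that motivates
this work reads as follows.

\begin{theorem}[\citet{g15}]
\label{thm:germain}
For every $\w$, with $\lambda_\w\eqdef|e_{P_T}(\w)-e_{P_S}(\w)|$,
\[
R_{P_T}(G_\w)\ \le\ R_{P_S}(G_\w)+\tfrac12\dis_{\rho_\w}(D_S,D_T)+\lambda_\w\,.
\]
\end{theorem}

It follows from the identity $R_P(G_\w)=\frac12R_D(G_\w,G_\w)+e_P(\w)$, which also
gives
\begin{equation}
\label{eq:lambda}
\lambda_\w=\big|R_{P_T}(G_\w)-R_{P_S}(G_\w)-\tfrac12q(\w)\big|.
\end{equation}
If both domains are labeled by a teacher $G_{\w^*}$ (the probit model), the
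difference of risks in~\eqref{eq:lambda} is $Q(\w,\w^*)$. Controlling $\lambda_\w$
therefore amounts to controlling $Q$ from its diagonal.

If mixtures of posteriors were allowed, this would be plain polarization:
$Q(\w,\w')$ is twice the diagonal value at $\frac12(\rho_\w+\rho_{\w'})$, minus
$\frac12(q(\w)+q(\w'))$. The Gaussian family is not closed under mixtures.
Moreover, $q(\w)$ only depends on a one-dimensional projection of the data,
whereas $Q(\w,\w')$ depends on a two-dimensional one.

\subsection{Recovering a Distribution from Its Projections}

Our question is thus related to the stability of the theorem of \citet{cw}.
\citet{zaitsev} showed that distributions with uniformly close projections can be
far apart in the multivariate Kolmogorov distance. For distributions on the unit
ball, \citet{bobkov} bound the Kantorovich distance by the power $2/(d+2)$ of the
largest such distance between projections. In our problem less is observed, namely one
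fixed even function $\Phidis$ of each projection, and we look for a bound that is
linear and free of the dimension.

Several of our ingredients are classical. The Fourier kernel $1/(ab)$ behind
Lemma~\ref{lem:inversion} is that of the two-dimensional Esseen inequality
\citep{sadikova}. The integrals of Lemma~\ref{lem:owen} are the $T$-functions of
\citet{owen}, and Appendix~\ref{app:abel} uses Abel's inversion formula.


\section{A Converse Theorem for the Domain Disagreement}
\label{sec:main}

\subsection{The Hidden Shift}

\begin{definition}
The \emph{maximal domain disagreement} is
\[
\dis^*(D_S,D_T)\eqdef\sup_{\w\in\R^d}\dis_{\rho_\w}(D_S,D_T).
\]
For $W>0$ and $\eps\in(0,1]$, the \emph{hidden shift} $\omega_W(\eps)$ is the
supremum of $|Q(\w,\w')|$ over all dimensions $d$, all marginals with
$\dis^*(D_S,D_T)\le\eps$, and all $\w,\w'$ of norm at most $W$.
\end{definition}

Here is our main result.

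\begin{theorem}
\label{thm:main}
Let $\tau\eqdef\min\{W,\ln(e/\eps)\}$. For any $W\ge3$ and any $\eps\in(0,1]$,
\begin{equation}
\label{eq:upper}
\omega_W(\eps)\ \le\ \frac4{\pi^2}\,\eps\,\ln W\,\Big(\ln\big(W\sqrt\tau\big)+C\ln\ln W\Big).
\end{equation}
Moreover, as $W\to\infty$, uniformly in $\eps\in(0,1]$,
\begin{equation}
\label{eq:main}
\omega_W(\eps)\ =\ (1+o(1))\,\min\Big\{1,\ \frac4{\pi^2}\,\eps\,\ln W\,\ln\big(W\sqrt\tau\big)\Big\}.
\end{equation}
\end{theorem}

\begin{corollary}
\label{cor:linear}
Let $\kappa(W)$ be the smallest number such that
\[
|Q(\w,\w')|\ \le\ \kappa(W)\,\dis^*(D_S,D_T)
\]
for all marginals in all dimensions and all $\w,\w'$ of norm at most $W$. Then
$\kappa(W)\le C\ln^2W$ for $W\ge3$, and
$\kappa(W)=\big(\frac6{\pi^2}+o(1)\big)\ln^2W$.
\end{corollary}
\begin{proof}
For the upper bounds, use $\tau\le W$ in~\eqref{eq:upper} and let $\eps$ decrease
to $\dis^*(D_S,D_T)$. For the lower bound, take $\eps=e^{-W}$ in~\eqref{eq:main}.
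\end{proof}

We prove~\eqref{eq:upper} in Section~\ref{sec:upper} and the matching lower bound
in Section~\ref{sec:lower}.

\subsection{The Upper Bound}
\label{sec:upper}

We express both $Q$ and $q$ through the even function
\[
\Gamma(\vv)\eqdef\int e^{-(\vv\cdot\x)^2/2}\,d\mu(\x).
\]

\subsubsection{An inversion formula}

\begin{lemma}
\label{lem:inversion}
With $\vv^\pm_\phi\eqdef\w\cos\phi\pm\w'\sin\phi$, we have
\begin{equation}
\label{eq:inversion}
Q(\w,\w')=\frac1{\pi^2}\int_0^{\pi/2}\!\!\int_0^1
\frac{\Gamma(r\vv^+_\phi)-\Gamma(r\vv^-_\phi)}{r\sqrt{1-r^2}}\,dr\,
\frac{d\phi}{\sin\phi\cos\phi}\,.
\end{equation}
\end{lemma}
\begin{proof}
We have $M(s)=\frac2\pi\int_0^\infty\sin(as)\,e^{-a^2/2}\frac{da}a$. Multiply two
such integrals, use $2\sin(as)\sin(bt)=\cos(as-bt)-\cos(as+bt)$, and write $(a,b)$
in polar coordinates. This gives
\[
M(s)M(t)=\frac2{\pi^2}\int_0^{\pi/2}
\frac{H(s\cos\phi+t\sin\phi)-H(s\cos\phi-t\sin\phi)}{\sin\phi\cos\phi}\,d\phi,
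\]
where $H(u)=\int_0^\infty(1-\cos au)\,e^{-a^2/2}\frac{da}a$. An integration by
parts shows that $H''=1-uH'$, and $H(0)=H'(0)=0$. Hence
$H'(u)=\int_0^ue^{(p^2-u^2)/2}dp$. Substituting $p=u\sqrt{1-r^2}$ and integrating
in $u$, we get
\[
H(u)=\int_0^1\frac{1-e^{-r^2u^2/2}}{r\sqrt{1-r^2}}\,dr.
\]
Now put $s=\w\cdot\x$ and $t=\w'\cdot\x$, and integrate against $-\frac12\mu$.
Fubini's theorem applies because the two exponentials differ by at most
$2r^2|st|\sin\phi\cos\phi$.
\end{proof}

\subsubsection{What the domain disagreement controls}

For a function $F$ of a vector and $0<\alpha\le\pi/4$, let
\[
A_\alpha F(\vv)\eqdef\frac2\pi\int_0^\alpha F\Big(\frac{\vv}{\cos\theta}\Big)\,d\theta.
\]
The next lemma says that $q$ is one such integral of $\Gamma$, and that all the
others are obtained by randomizing the center of the posterior.

\begin{lemma}
\label{lem:owen}
Let $\sigma\ge0$, and define $\alpha\in(0,\pi/4]$ by
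$\cos2\alpha=\sigma^2/(1+\sigma^2)$. For every $\vv\in\R^d$,
\begin{equation}
\label{eq:owen}
A_\alpha\Gamma(\vv)=\E_\g\,q\big(\sqrt{1+\sigma^2}\,\vv+\sigma\g\big).
\end{equation}
In particular, $|A_\alpha\Gamma(\vv)|\le\dis^*(D_S,D_T)$ for all $\vv$ and all
$\alpha\in(0,\pi/4]$.
\end{lemma}
\begin{proof}
The number $1-M(a)^2$ is the standard Gaussian measure of the complement of the
square $[-|a|,|a|]^2$. In polar coordinates, this reads
\begin{equation}
\label{eq:polar}
\Phidis(a)=\frac2\pi\int_0^{\pi/4}\exp\Big(\!-\frac{a^2}{2\cos^2\theta}\Big)\,d\theta.
\end{equation}
By Lemma~\ref{lem:gauss}, with $s_\theta=\sqrt{\cos^2\theta+\sigma^2}$,
\[
\E\Phidis(a+\sigma Z)=\frac2\pi\int_0^{\pi/4}\frac{\cos\theta}{s_\theta}\,
e^{-a^2/(2s_\theta^2)}\,d\theta.
\]
The substitution $\sin\theta=\sqrt{1+\sigma^2}\,\sin\theta'$ maps $[0,\pi/4]$ onto
$[0,\alpha]$, and gives
\begin{equation}
\label{eq:subst}
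s_\theta=\sqrt{1+\sigma^2}\,\cos\theta',\qquad
\frac{\cos\theta}{s_\theta}\,d\theta=d\theta'.
\end{equation}
It remains to take $a=\sqrt{1+\sigma^2}\,\vv\cdot\x$ and to note that $\g\cdot\x$
is standard normal for every unit vector $\x$.
\end{proof}

The integral~\eqref{eq:inversion} has singular weights. To cut them off without an
additive error, we need bounds on $\Gamma$ and on the gradient of
$A_\alpha\Gamma$ that are themselves proportional to $\eps$. We obtain them by
continuing~\eqref{eq:owen} to complex centers.

\begin{lemma}
\label{lem:analytic}
If $\dis^*(D_S,D_T)\le\eps$ with $\eps\in(0,1]$, then for all $\vv\in\R^d$ and
$\alpha\in(0,\pi/4]$,
\[
|\Gamma(\vv)|\le19\,\eps\sqrt{\min\{1+\|\vv\|,\ \ln(e/\eps)\}},\qquad
\|\nabla A_\alpha\Gamma(\vv)\|\le C\eps\ln(2+\|\vv\|).
\]
\end{lemma}
\begin{proof}
See Appendix~\ref{app:analytic}.
\end{proof}

\subsubsection{Summing over the scales}

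\begin{lemma}
\label{lem:core}
Let $\eps>0$ and $K,L,W\ge1$. Suppose that, for all $\|\vv\|\le\sqrt2\,W$ and all
$\alpha\in(0,\pi/4]$,
\[
|A_\alpha\Gamma(\vv)|\le\eps,\qquad
\|\nabla A_\alpha\Gamma(\vv)\|\le\eps L,\qquad
|\Gamma(\vv)|\le\eps K.
\]
Then, for all $\w,\w'$ of norm at most $W$,
\[
|Q(\w,\w')|\le\frac{4\eps}{\pi^2}\Big[\ln^2(LW)+\big(1+\ln(LW)\big)(\ln K+C)\Big].
\]
\end{lemma}
\begin{proof}
See Appendix~\ref{app:abel}.
\end{proof}

The term $\ln^2(LW)$ comes from the small radii in~\eqref{eq:inversion}, and the
term $\ln(LW)\ln K$ from the radii close to~$1$.

\begin{proof}[Proof of Equation~\eqref{eq:upper}]
By Lemmas~\ref{lem:owen} and~\ref{lem:analytic}, Lemma~\ref{lem:core} applies with
$L=C\ln W$ and $K=C\sqrt\tau$. Since $1\le\tau\le W$, the bracket is at most
$\ln^2W+\frac12\ln W\ln\tau+C\ln W\ln\ln W$.
\end{proof}

\subsection{The Lower Bound}
\label{sec:lower}

Two constructions are needed. The first one is explicit, and is a quantitative
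instance of the kind of instability found by \citet{zaitsev}.

\begin{theorem}
\label{thm:three}
As $W\to\infty$, there are marginals in dimension $3$ such that
\[
\dis^*(D_S,D_T)\le\frac{\pi^2+o(1)}{4\ln^2W}
\qquad\mbox{and}\qquad Q(W\e_1,W\e_2)=1-o(1).
\]
\end{theorem}
\begin{proof}
Put $\ell=\ln W$ and $\ell'=\ell-3\ln\ell$. Let $Y=e^UY_0$, where $Y_0$ is standard
exponential and $U$ is independent and uniform on the interval
$[\ln(\ell/W),\ln(\ell^{-2})]$, of length $\ell'$. As
$\E\sin(aY_0)=a/(1+a^2)$, for every real $a$,
\[
|\E\sin(aY)|=\frac{|\arctan(a/\ell^2)-\arctan(a\ell/W)|}{\ell'}\le\frac\pi{2\ell'}\,.
\]
Let $Y'$ be an independent copy of $Y$ and $\varsigma$ an independent uniform sign.
Let $D_S$ and $D_T$ be the laws of the directions of
\[
\x_S=(\varsigma Y,\ \varsigma Y',\ 1)\qquad\mbox{and}\qquad
\x_T=(\varsigma Y,\ -\varsigma Y',\ 1).
\]
For every $\vv\in\R^3$,
\[
|\E\cos(\vv\cdot\x_T)-\E\cos(\vv\cdot\x_S)|
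=2\,|\cos v_3\,\E\sin(v_1Y)\,\E\sin(v_2Y')|\le\frac{\pi^2}{2\ell'^2}\,.
\]
By~\eqref{eq:polar}, $2\Phidis(a)=\E\cos(aZ/\cos\Theta)$ with $\Theta$ uniform on
$[0,\pi/4]$. Hence
$|\E\Phidis(\vv\cdot\x_T)-\E\Phidis(\vv\cdot\x_S)|\le\pi^2/(4\ell'^2)$.
Equation~\eqref{eq:polar} also gives $|a\Phidis'(a)|\le1$. Normalizing the inputs
therefore changes each of these two expectations by at most
$\E\ln\|\x_S\|\le\E Y^2\le2\ell^{-4}$, and the first claim follows.

Finally, $WY\ge\ell Y_0\to\infty$ and $\|\x_S\|=\|\x_T\|\to1$ in probability. So
$G_{W\e_1}$ and $G_{W\e_2}$ predict $\sgn x_1$ and $\sgn x_2$ with probability
$1-o(1)$. These two signs are equal on the source and opposite on the target.
\end{proof}

Note that in this example the labelings $\sgn x_1$ and $\sgn x_2$ give a learner
the same data. Any algorithm has an expected target error of at least $1/2$ for
one of them.

The second construction also exploits the radii close to~$1$. It relies on
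exponentially large cancellations between the two domains, which is why it
requires a very small~$\eps$.

\begin{theorem}
\label{thm:high}
For any $\eta\in(0,1/7)$ there is $W_0$ such that, for any $W\ge W_0$ and any
$\eps\in(0,1]$ with $\tau>W^{3\eta}$,
\[
\omega_W(\eps)\ \ge\ (1-7\eta)\,\frac4{\pi^2}\,\eps\,\ln W\,\ln\big(W\sqrt\tau\big).
\]
\end{theorem}
\begin{proof}
See Appendix~\ref{app:high}.
\end{proof}

\begin{proof}[Proof of Equation~\eqref{eq:main}]
The upper bound follows from~\eqref{eq:upper} and $|Q|\le1$. For $t\in[0,1]$,
replacing $D_T$ by $(1-t)D_S+tD_T$ multiplies both $\dis^*$ and $Q$ by $t$. Thus
Theorem~\ref{thm:three} gives
$\omega_W(\eps)\ge(1-o(1))\min\{1,\frac4{\pi^2}\eps\ln^2W\}$, uniformly in $\eps$.
Fix $\eta$. When $\tau\le W^{3\eta}$, this minimum is within a factor $1+2\eta$ of
the one in~\eqref{eq:main}. When $\tau>W^{3\eta}$, Theorem~\ref{thm:high} applies.
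As $\eta$ is arbitrary, the result follows.
\end{proof}


\section{Consequences for Domain Adaptation}
\label{sec:da}

\subsection{The Neglected Term}

Since no target label is observed, some link between the two labelings is
necessary. Let $p_S(\x)$ and $p_T(\x)$ be the conditional probabilities of the
label $+1$ in the two domains. We measure their distance to a shared probit model
by
\[
\xi_W\eqdef\min_{\|\w^*\|\le W}\ \Big[\E_{\x\sim D_S}\big|p_S(\x)-\Phi(-\w^*\!\cdot\x)\big|
+\E_{\x\sim D_T}\big|p_T(\x)-\Phi(-\w^*\!\cdot\x)\big|\Big].
\]
Because $|p-p'|\le p(1-p')+p'(1-p)$ on $[0,1]^2$, the number $\xi_W$ is at most the
usual ideal joint error $\min_{\|\w^*\|\le W}[R_{P_S}(G_{\w^*})+R_{P_T}(G_{\w^*})]$.

\begin{theorem}
\label{thm:lambda}
For any $\eps\in(0,1]$, any domains with $\dis^*(D_S,D_T)\le\eps$, and any
$\|\w\|\le W$,
\[
|R_{P_T}(G_\w)-R_{P_S}(G_\w)|\le\omega_W(\eps)+\xi_W,\qquad
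\lambda_\w\le\omega_W(\eps)+\tfrac\eps2+\xi_W.
\]
Over all such domains with $\xi_W=0$ and all such $\w$, the supremum of the first
left-hand side is $\omega_W(\eps)$, and that of $\lambda_\w$ is at least
$\omega_W(\eps)-\frac\eps2$.
\end{theorem}
\begin{proof}
The risk of $G_\w$ at $\x$ is a $1$-Lipschitz function of the conditional
probability of the label. For the minimizer $\w^*$ in $\xi_W$, this gives
\begin{equation}
\label{eq:teacher}
\big|R_{P_T}(G_\w)-R_{P_S}(G_\w)-Q(\w,\w^*)\big|\le\xi_W.
\end{equation}
Together with~\eqref{eq:lambda}, this proves both bounds. Conversely, take
marginals and a pair $\w,\w'$ that nearly attain $\omega_W(\eps)$, and label both
domains with $G_{\w'}$. Then $\xi_W=0$ and the difference of risks is $Q(\w,\w')$.
\end{proof}

In particular, under a shared probit labeling of norm at most $W$, the best
constant in an inequality $\sup_{\|\w\|\le W}\lambda_\w\le c\,\dis^*(D_S,D_T)$ is
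$(6/\pi^2+o(1))\ln^2W$.

\subsection{Comparison with the $\hdh$-Divergence}

Recall that $\frac12d_{\hdh}(D_S,D_T)$ is the supremum over $h,h'\in\mathcal H$ of
$|R_{D_T}(h,h')-R_{D_S}(h,h')|$, where $R_D(h,h')=\Pr_{\x\sim D}(h(\x)\ne h'(\x))$.
\citet{g15} observe that it is at least $\dis^*(D_S,D_T)$. The reverse holds up to
a term that only involves the source.

\begin{corollary}
For any marginals and any $W\ge3$,
\[
\tfrac12d_{\hdh}(D_S,D_T)\ \le\ (\kappa(W)+2)\dis^*(D_S,D_T)
+4\sup_{\|\w\|=W}R_{D_S}(G_\w,G_\w).
\]
\end{corollary}
\begin{proof}
Write $h=h_\w$ and $h'=h_{\w'}$ with $\|\w\|=\|\w'\|=W$. Since
$\Phi(|a|)\le\Phidis(a)$, the classifiers $h_\w$ and $G_\w$ disagree under $D$ with
probability at most $R_D(G_\w,G_\w)$. Replace $h$ and $h'$ by their Gibbs
classifiers on both domains, use
$R_{D_T}(G_\w,G_\w)\le R_{D_S}(G_\w,G_\w)+\dis^*(D_S,D_T)$ for $\w$ and $\w'$, and
apply Corollary~\ref{cor:linear}.
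\end{proof}

\subsection{A PAC-Bayesian Theorem}

The supremum in $\dis^*$ runs over posteriors of unbounded complexity. For
estimation from samples, we use instead
\[
\dis^W(D_S,D_T)\eqdef\sup\big\{|A_\alpha\Gamma(\vv)|\ :\ \|\vv\|\le\sqrt2\,W,\ 0<\alpha\le\tfrac\pi4\big\}
\ \le\ \dis^*(D_S,D_T).
\]
By~\eqref{eq:owen}, $|A_\alpha\Gamma(\vv)|$ is the domain disagreement of two voters
that each have law $\rho_\vv$ and whose coordinates have correlation $\cos2\alpha$.
For a labeled source sample $S$ and an unlabeled target sample $T$, we write
$R_S$ and $\dis^W(S,T)$ for the empirical quantities.

\begin{theorem}
\label{thm:pb}
Fix two domains, $W\ge1$, $m\ge8$ and $\delta\in(0,1]$. With probability at least
$1-\delta$ over independent samples $S\sim(P_S)^m$ and $T\sim(D_T)^m$, every $\w$
with $\|\w\|\le W$ satisfies
\begin{align*}
R_{P_T}(G_\w)\ \le\ R_S(G_\w)
&+\sqrt{\frac{\frac12\|\w\|^2+\ln\frac{4\sqrt m}\delta}{2m}}\\
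&+C\ln^2m\,\bigg(\dis^W(S,T)+\frac{W+\sqrt{\ln(2/\delta)}}{\sqrt m}\bigg)+\xi_W.
\end{align*}
\end{theorem}
\begin{proof}
With probability $1-\delta/2$, the first square root bounds
$R_{P_S}(G_\w)-R_S(G_\w)$ for all $\w$. This is the theorem of \citet{mcallester},
in the form of \citet[Theorem~4]{g15}.

Let $\widehat\Gamma$ be the empirical version of $\Gamma$. Then
$|\dis^W(S,T)-\dis^W(D_S,D_T)|$ is at most
$\sup_{\|\vv\|\le2W}|\widehat\Gamma(\vv)-\Gamma(\vv)|$. The function
$t\mapsto e^{-t^2/2}-1$ is $1$-Lipschitz and vanishes at $0$, so by symmetrization
and contraction \citep[Theorem~4.12]{ledoux} this supremum has mean at most
$CW/\sqrt m$. Changing one example changes it by at most $1/m$. By the inequality
of \citet{mcdiarmid}, for an absolute constant $C_1\ge1$ and with probability
$1-\delta/2$,
\[
\dis^W(D_S,D_T)\ \le\ \eps\ \eqdef\ \dis^W(S,T)+C_1\frac{W+\sqrt{\ln(2/\delta)}}{\sqrt m}\,.
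\]
We always have $|\Gamma|\le1$ and $\|\nabla A_\alpha\Gamma\|\le\sqrt{2/e}\le1$. If
$\eps\le1$, Lemma~\ref{lem:core} applies with $K=L=1/\eps$, and
$K\le LW\le\sqrt m$. It gives $|Q(\w,\w^*)|\le C\eps\ln^2m$, which is trivial if
$\eps>1$. We conclude with~\eqref{eq:teacher}.
\end{proof}

This bound is not meant to be tighter than those that maximize over a second
classifier, since it is obtained by bounding such a maximum. It shows that
inspecting one posterior at a time loses only a factor $\ln^2m$ against them.


\section{Discussion}
\label{sec:disc}

An algorithm like {\small PBDA} is interested in posteriors that are accurate on
the source, so one may hope to restrict the supremum in $\dis^*$ to those. The
next theorem shows that the factor $\ln^2W$ would then become at least of
order~$W$.

\begin{theorem}
\label{thm:local}
For $W$ large enough, there are domains in dimension $3$ and vectors $\w,\w^*$ of
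norm $W$ such that:
\begin{enumerate}
\item[(i)] the risks $R_{P_S}(G_{\w^*})$, $R_{P_T}(G_{\w^*})$ and $R_{P_S}(G_\w)$ are
at most $1/W$, while $R_{P_T}(G_\w)\ge1-1/W$;
\item[(ii)] every $\vv\in\R^3$ with $R_{P_S}(G_\vv)\le1/W$ has
$\dis_{\rho_\vv}(D_S,D_T)\le C/W$.
\end{enumerate}
\end{theorem}
\begin{proof}
All labels are $+1$. Let $t=\Phi^{-1}(1/W)$ and $\gamma=\sqrt2\,t/W$. The source is
uniform on the two points $\x_\pm=(\gamma,\pm\sqrt{1-\gamma^2},0)$. The target is
the law of $(\sin\theta,0,\cos\theta)$ for $\theta$ uniform on $[-\pi/6,\pi/6]$.
Take $\w^*=\frac W{\sqrt2}(1,0,1)$ and $\w=\frac W{\sqrt2}(1,0,-1)$. Then
$\w\cdot\x_\pm=\w^*\!\cdot\x_\pm=t$. On the target, $\w^*\!\cdot\x$ and $-\w\cdot\x$
are both at least $W\sin\frac\pi{12}$. This proves (i).

If $R_{P_S}(G_\vv)\le1/W$, then $\vv\cdot\x_\pm\ge\Phi^{-1}(2/W)\ge t/\sqrt2$ for
large $W$. Averaging over the two points gives $v_1\ge W/2$. On the target we thus
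have $\vv\cdot\x=b\sin(\theta-\theta_0)$ for some $\theta_0$ and some $b\ge W/2$.
As $\Phidis(a)\le e^{-a^2/2}$, we get $R_{D_T}(G_\vv,G_\vv)\le C/W$. Also
$R_{D_S}(G_\vv,G_\vv)\le2R_{P_S}(G_\vv)\le2/W$, and (ii) follows.
\end{proof}

By Theorem~\ref{thm:lambda}, some posterior does detect this shift, with a domain
disagreement of order at least $1/\ln^2W$. Formula~\eqref{eq:inversion} indicates
where to look: it involves the differences $\w\cos\phi-\w^*\sin\phi$ of two
accurate classifiers, and these need not be accurate themselves.


\section{Conclusion and Future Work}
\label{sec:conclu}

We have determined, to first order and for every $\eps$, how much shift between
two domains can escape all Gaussian posteriors. The term neglected by
{\small PBDA} is controlled by the maximal domain disagreement, at the price of a
squared logarithm of the norm and independently of the dimension.

Two questions remain. Our examples for the constant $6/\pi^2$ have a very large
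dimension, and we do not know the best constant of Corollary~\ref{cor:linear} for
a fixed $d\ge3$; our results only place it between $4/\pi^2$ and $6/\pi^2$. Also,
computing $\dis^W(S,T)$ is a non-convex problem, for which we give no algorithm.
It would be useful to know whether an approximate maximization makes a good
label-free check before adapting.


\appendix

\section{Some Tools}

The first lemma is obtained by completing the square.

\begin{lemma}[Gaussian integrals]
\label{lem:gauss}
For real numbers $a$, $\sigma$, $c>0$ and $b<1$,
\[
\E e^{-\frac{(a+\sigma Z)^2}{2c^2}}=\frac c{\sqrt{c^2+\sigma^2}}\,e^{-\frac{a^2}{2(c^2+\sigma^2)}},
\qquad
\E\big[\cos(aZ)\,e^{bZ^2/2}\big]=\frac1{\sqrt{1-b}}\,e^{-\frac{a^2}{2(1-b)}}.
\]
\end{lemma}

\begin{lemma}[Bernstein's inequality; see \citealp{boas}]
\label{lem:bernstein}
If $f$ is the Fourier transform of a finite signed measure supported in the
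centered ball of radius $b$, then $\|\partial_if\|_\infty\le b\,\|f\|_\infty$ for
every coordinate $i$.
\end{lemma}

\begin{lemma}
\label{lem:lines}
Let $f$ be entire and $0<a\le b$. If $|f|\le a$ on $\R$ and $|f|\le b$ on the strip
$|\im\zeta|\le1$, then $|f'|\le e\,a\,(1+\ln(b/a))$ on $\R$.
\end{lemma}
\begin{proof}
By Hadamard's three lines theorem, $|f(\zeta)|\le a(b/a)^{|\im\zeta|}$ on the
strip. Apply Cauchy's estimate on a circle of radius $1/(1+\ln(b/a))$.
\end{proof}


\section{Proof of Lemma~\ref{lem:analytic}}
\label{app:analytic}

\begin{proof}
Extend the dot product bilinearly to $\mathbb C^d$, and let $\|\cdot\|$ be the
Hermitian norm. Then $\Gamma$ is entire, and
$|\Gamma(\z)|\le2e^{\|\im\z\|^2/2}$.

Let $0<\alpha\le1/5$, let $\sigma>0$ be as in Lemma~\ref{lem:owen}, and put
$p=\sqrt{\cos2\alpha}=\sigma/\sqrt{1+\sigma^2}$. For real $\z$,
Equation~\eqref{eq:owen} gives
\[
A_\alpha\Gamma(p\z)=\E_\g q\big(\sigma(\z+\g)\big)
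=\E_\g\big[q(\sigma\g)\,e^{\z\cdot\g-\z\cdot\z/2}\big].
\]
The outer expressions are entire in $\z$, so they agree on $\mathbb C^d$. Since
$|q|\le\eps$, it follows that $|A_\alpha\Gamma(p\z)|\le\eps\,e^{\|\im\z\|^2/2}$.
Now $\frac\pi{2\alpha}A_\alpha\Gamma(p\z)$ is an average of values $\Gamma(c\z)$
with $c=p/\cos\theta$ and $0\le\theta\le\alpha$. We have
$e^{-4\alpha^2}\le\cos2\alpha\le\cos^2\alpha$, so $c\in[e^{-2\alpha^2},1]$. Therefore
\begin{equation}
\label{eq:boot}
|\Gamma(\z)|\le\frac{\pi\eps}{2\alpha}\,e^{\|\im\z\|^2/2}
+\sup_{e^{-2\alpha^2}\le c\le1}|\Gamma(\z)-\Gamma(c\z)|.
\end{equation}
We use this inequality twice, each time choosing $\alpha$ so that the last term
can be absorbed in the left-hand side.

\paragraph{The bound in terms of the norm.}
Define
\[
\Omega(\z)=\sqrt{(1+\|\z\|)(1+\|\im\z\|)}\;e^{\|\im\z\|^2/2},\qquad
N=\sup_{\z\in\mathbb C^d}\frac{|\Gamma(\z)|}{\Omega(\z)}\le2.
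\]
On the ball of radius $1/(1+\|\im\z\|)$ around $\z$, we have
$\Omega\le2e\,\Omega(\z)$. By Cauchy's estimate, the derivative of $\Gamma$ at $\z$
in any unit direction has modulus at most $2e(1+\|\im\z\|)N\Omega(\z)$. This bound
does not increase when $\z$ is replaced by $c\z$ with $0<c\le1$. Hence the
supremum in~\eqref{eq:boot} is at most $4e\alpha^2\|\z\|(1+\|\im\z\|)N\Omega(\z)$.
With $\alpha=\frac15[(1+\|\z\|)(1+\|\im\z\|)]^{-1/2}$, we get
$|\Gamma(\z)|\le(\frac{5\pi}2\eps+\frac12N)\,\Omega(\z)$. Taking the supremum over
$\z$ gives $N\le5\pi\eps$, that is,
\begin{equation}
\label{eq:complex}
|\Gamma(\z)|\le5\pi\eps\,\Omega(\z)\qquad\mbox{for all }\z\in\mathbb C^d.
\end{equation}
For real $\vv$, this reads $|\Gamma(\vv)|\le5\pi\eps\sqrt{1+\|\vv\|}$.

\paragraph{The bound in terms of $\eps$.}
Let $N'=\sup_{\vv\in\R^d}|\Gamma(\vv)|$ and $\ell=\ln(e/\eps)$. We may assume that
$N'>\eps$. For real $\vv$, the function $f(\zeta)=\Gamma(e^{\pi\zeta/4}\vv)$ is
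bounded by $N'$ on $\R$. It is bounded by $2$ on $|\im\zeta|\le1$, where
$e^{\pi\zeta/2}$ has a nonnegative real part. Lemma~\ref{lem:lines} gives
$|f'|\le2eN'\ell$ on $\R$. So for $\z=\vv$ the supremum in~\eqref{eq:boot} is at
most $\frac{16e}\pi\alpha^2N'\ell$. With $\alpha=1/(6\sqrt\ell)$, we get
$N'\le3\pi\eps\sqrt\ell+\frac12N'$, hence $N'\le19\,\eps\sqrt\ell$.

\paragraph{The gradient.}
For a real $\vv$ and a real unit vector $\uu$, let
$f(\zeta)=e^{-\zeta^2}A_\alpha\Gamma(\vv+\zeta\uu)$, where now
$\alpha\in(0,\pi/4]$ is arbitrary. By Lemma~\ref{lem:owen}, $|f|\le\eps$ on $\R$.
The operator $A_\alpha$ dilates by at most $\sqrt2$, so~\eqref{eq:complex} gives
$|f|\le C\eps\sqrt{1+\|\vv\|}$ on $|\im\zeta|\le1$. By Lemma~\ref{lem:lines},
$|\uu\cdot\nabla A_\alpha\Gamma(\vv)|=|f'(0)|\le C\eps\ln(2+\|\vv\|)$.
\end{proof}


\section{Proof of Lemma~\ref{lem:core}}
\label{app:abel}

We start with the inner integral of~\eqref{eq:inversion}.

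\begin{lemma}
\label{lem:abel}
Let $F$ be continuous on $[0,1]$, with $F(r)=O(r)$ at $0$. For
$0<p\le b\le\min\{1,\sqrt2\,p\}$, put
\[
J(p,b)\eqdef\frac2\pi\int_0^{\arccos(p/b)}\!\!F\Big(\frac p{\cos\theta}\Big)d\theta
=\frac2\pi\int_p^b\frac{p\,F(r)}{r\sqrt{r^2-p^2}}\,dr.
\]
If $|F|\le K$ and $|J(p,b)|\le\min\{1,\Lambda p\}$ for all such $p,b$, with
$K,\Lambda\ge1$, then
\[
\bigg|\int_0^1\frac{F(r)\,dr}{r\sqrt{1-r^2}}\bigg|\le2\ln\Lambda+\ln K+C.
\]
\end{lemma}
\begin{proof}
For $0<a<r<1$ and $c\in\{0,1\}$, the substitution
$p^2=a^2\cos^2\theta+r^2\sin^2\theta$ gives
\[
\frac2\pi\int_a^r\frac{p\,dp}{(1-cp^2)\sqrt{(p^2-a^2)(r^2-p^2)}}
=\frac1{\sqrt{(1-ca^2)(1-cr^2)}}\,.
\]
By Fubini's theorem, for $0<a<b\le\min\{1,\sqrt2\,a\}$,
\begin{equation}
\label{eq:abel}
\int_a^b\frac{F(r)\,dr}{r\sqrt{1-cr^2}}
=\int_a^b\frac{\sqrt{1-ca^2}\;J(p,b)}{(1-cp^2)\sqrt{p^2-a^2}}\,dp.
\end{equation}
Write $I(a,b)=\int_a^bF(r)\,dr/r$. With $c=0$, Equation~\eqref{eq:abel} gives
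\begin{equation}
\label{eq:short}
|I(a,b)|\le\operatorname{arccosh}\sqrt2<1
\qquad\mbox{whenever }a\le b\le\min\{1,\sqrt2\,a\}.
\end{equation}
We split the integral of the lemma at $a_0=1/\sqrt2$.

On $[a_0,1]$, we use~\eqref{eq:abel} with $c=1$ and the variable $t=\sqrt{1-p^2}$.
As $\frac2\pi\arccos p\le t$, we have $|J(p,1)|\le\min\{1,Kt\}$. Thus
\[
\bigg|\int_{a_0}^1\frac{F(r)\,dr}{r\sqrt{1-r^2}}\bigg|
\le\int_0^{a_0}\frac{\min\{1,Kt\}\,dt}{t\sqrt{(1-t^2)(1-2t^2)}}\le\ln K+C.
\]

On $[0,a_0]$, we first note that
\[
\int_0^{a_0}J(p,\sqrt2\,p)\,\frac{dp}p
=\frac2\pi\int_0^{\pi/4}I\Big(0,\frac{a_0}{\cos\theta}\Big)\,d\theta.
\]
The left-hand side has modulus at most $1+\ln\Lambda$. By~\eqref{eq:short}, the
right-hand side is within $\frac12$ of $\frac12I(0,a_0)$. So
$|I(0,a_0)|\le2\ln\Lambda+3$. Finally, with $k(r)=(1-r^2)^{-1/2}$,
\[
\int_0^{a_0}\frac{F(r)\,dr}{r\sqrt{1-r^2}}=I(0,a_0)+\int_0^{a_0}k'(s)\,I(s,a_0)\,ds.
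\]
Repeated use of~\eqref{eq:short} gives $|I(s,a_0)|\le1+2\log_2(a_0/s)$, so the last
integral is bounded by an absolute constant.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:core}]
Fix $\phi\in(0,\pi/2)$, and let
$F(r)=[\Gamma(r\vv^+_\phi)-\Gamma(r\vv^-_\phi)]/(2\eps)$. We have
$\|\vv^\pm_\phi\|\le\sqrt2\,W$, so $|F|\le K$. Moreover,
\[
J(p,b)=\frac{A_\alpha\Gamma(p\vv^+_\phi)-A_\alpha\Gamma(p\vv^-_\phi)}{2\eps}\,,
\qquad\alpha=\arccos(p/b).
\]
The function $A_\alpha\Gamma$ is even, $\|\vv^+_\phi-\vv^-_\phi\|\le2W\sin\phi$, and
$\|\vv^+_\phi+\vv^-_\phi\|\le2W\cos\phi$. Put $s=\ln\tan\phi$ and $\ell=\ln(LW)$.
Since $\min\{\sin\phi,\cos\phi\}\le e^{-|s|}$, we get
$|J(p,b)|\le\min\{1,\Lambda p\}$ with $\Lambda=e^{\ell-|s|}$.

If $\Lambda\ge1$, we apply Lemma~\ref{lem:abel}. If $\Lambda<1$, we apply it to
$F/\Lambda$, with $K/\Lambda$ and $1$ in place of $K$ and $\Lambda$, and obtain the
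bound $\Lambda(\ln(K/\Lambda)+C)$. As $d\phi/(\sin\phi\cos\phi)=ds$,
Equation~\eqref{eq:inversion} gives
\[
|Q(\w,\w')|\le\frac{4\eps}{\pi^2}\bigg[\int_0^\ell(2u+\ln K+C)\,du
+\int_0^\infty e^{-u}(u+\ln K+C)\,du\bigg],
\]
which is the claimed bound.
\end{proof}


\section{Proof of Theorem~\ref{thm:high}}
\label{app:high}

\begin{proof}
We first write down a function $\Gamma^*$ on $\R^2$ for which Lemma~\ref{lem:core}
is nearly an equality. We then realize it approximately by a signed measure on the
unit disk, and lift this measure to a sphere of high dimension.

In this proof, constants may depend on $\eta$ and on the order of the derivatives
considered, but not on $W$ or $\eps$, and $W$ is large. We put
\[
U=W^{1-2\eta},\qquad V=\tau\,W^{-2\eta},\qquad\mbox{so that}\quad W^\eta<V\le U.
\]
For a function $F$ on $\R^2$, let $\mathcal Q[F]$ be the right-hand side
of~\eqref{eq:inversion} with $F$ in place of $\Gamma$, $\w=W\e_1$ and $\w'=W\e_2$.
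For a finite signed measure (or a density) $\psi$ on $\R^2$, let
$\widehat\psi(\vv)=\int\cos(\vv\cdot\kk)\,d\psi(\kk)$. From
$|\cos(a+b)-\cos(a-b)|\le2|ab|$, we get
\begin{equation}
\label{eq:Qcont}
|\mathcal Q[\widehat\psi]|\le W^2\int\|\kk\|^2\,d|\psi|(\kk).
\end{equation}

\paragraph{Step 1: the extremal function.}
Fix a smooth, odd, nondecreasing function $\chi$, equal to $0$ on $[0,1]$ and to $1$
on $[2,\infty)$, and let $\chi_+=\max\{\chi,0\}$. For $t\ge0$ and $\uu\in\R^2$, define
\begin{align*}
B(t)&=2\chi_+(3-8t)+\frac{\chi_+(8t-4)\,\chi_+(V(1-t))}{\sqrt{1-t}}\,,\\
\Gamma^*(W\uu)&=\chi(Uu_1)\,\chi(Uu_2)\,B(\|\uu\|^2),
\end{align*}
where the fraction is $0$ for $t\ge1$. The function $\Gamma^*$ is smooth, even,
supported in the disk of radius $W$, and $\Gamma^*(\mathbf0)=0$.

The two terms of $B$ are supported in $[0,\frac14]$ and $[\frac58,1]$, and an
interval $[p^2,2p^2]$ meets at most one of these sets. So, for $p=\|\uu\|$, the
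number $|A_\alpha\Gamma^*(W\uu)|$ is at most one of
\[
\frac2\pi\int_0^{\pi/4}2\,d\theta=1
\qquad\mbox{and}\qquad
\frac2\pi\int_0^{\arccos p}\frac{\cos\theta\,d\theta}{\sqrt{1-p^2-\sin^2\theta}}=1.
\]
That is,
\begin{equation}
\label{eq:tests}
\|A_\alpha\Gamma^*\|_\infty\le1\qquad\mbox{for all }\alpha\in(0,\pi/4].
\end{equation}

The numerator in $\mathcal Q[\Gamma^*]$ is $2\Gamma^*(W\uu)\ge0$, with
$\uu=r(\cos\phi,\sin\phi)$, and
$\frac{dr\,d\phi}{r\sin\phi\cos\phi}=\frac{du_1du_2}{u_1u_2}$. On the square
$\uu\in[\frac2U,\frac14]^2$, we have $\Gamma^*(W\uu)=2$. On the region
$\frac34\le r^2\le1-\frac2V$, $|\ln\tan\phi|\le\ln\frac U4$, we have
$\Gamma^*(W\uu)=(1-r^2)^{-1/2}$. Keeping only these two regions,
\begin{equation}
\label{eq:value}
\mathcal Q[\Gamma^*]\ \ge\ \frac4{\pi^2}\ln^2\frac U8+\frac2{\pi^2}\ln\frac U4\,\ln\frac V8
\ \ge\ (1-5\eta-o(1))\,\frac4{\pi^2}\ln W\,\ln\big(W\sqrt\tau\big).
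\end{equation}

\paragraph{Step 2: its spectrum.}
Let $\mathcal E=\vv\cdot\nabla$. It maps $\chi(Uu_i)$ to $(Uu_i)\chi'(Uu_i)$, which is
again a fixed function of $Uu_i$ with bounded derivatives. Also
$|B^{(j)}|\le CV^{j+1/2}$. Since $V\le U$, every partial derivative of order $i$ of
$\mathcal E^j\Gamma^*$ is bounded by $CV^{j+1/2}W^{-2\eta i}$. Write
$\Gamma^*=\widehat{\psi^*}$, where $\psi^*$ is a real even Schwartz function. Under
the Fourier transform, $\kk\cdot\nabla$ corresponds to $-(\mathcal E+2)$. Hence, for
all fixed $i$ and $j$,
\begin{equation}
\label{eq:spectrum}
|\psi^*(\kk)|\le CW^3\big(1+W^{2\eta}\|\kk\|\big)^{-i},\qquad
|(\kk\cdot\nabla)^j\psi^*(\kk)|\le CW^3V^j.
\end{equation}
For $t\ge0$, let $\vartheta(t)=\chi(2t)-\chi(t)$, which is supported in
$[\frac12,2]$. Define
\[
\psi(\kk)=\sum_\ell\vartheta(\|\kk\|/\ell)\,\psi^*(\kk),
\]
where $\ell$ runs over the $O(\ln W)$ powers of two in $[W^{-4},W^{-\eta}]$. The sum
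telescopes. So $|\psi|\le|\psi^*|$, the function $\psi$ vanishes for
$\|\kk\|>2W^{-\eta}$, and $\psi=\psi^*$ for $2W^{-4}\le\|\kk\|\le\frac12W^{-\eta}$.
By~\eqref{eq:spectrum} with $i$ large,
\begin{equation}
\label{eq:cut}
\int(1+\|\kk\|^2)\,|\psi-\psi^*|\,d\kk\le CW^{-5}.
\end{equation}

\paragraph{Step 3: a signed measure on the disk.}
For a signed measure $\nu$ on the open unit disk, let $\nu^Z$ be the image of
$\nu\otimes\mathcal N(0,1)$ under $(\y,Z)\mapsto Z\y$. We claim that there is such a
$\nu$, of total mass zero and total variation at most $1/\eps$, with
\begin{equation}
\label{eq:approx}
\int e^{\|\kk\|^2/2}\,d|\nu^Z-\psi|(\kk)\le CW^{-5}.
\end{equation}

Fix $\ell$, and use the coordinates $\kk=\ell t\e$, with $t>0$ and $\e$ on the unit
circle. The $\ell$-th term of $\psi$ is the measure $f_\e(t)\,dt\,d\e$, where
$f_\e(t)=\ell^2\,t\,\vartheta(t)\,\psi^*(\ell t\e)$. Write
$f_\e(t)=e^{-t^2/2}F_\e(e^{-t^2/2})$. Then $F_\e$ is smooth on $[0,1]$ and supported
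in $[e^{-2},e^{-1/8}]$. By~\eqref{eq:spectrum}, its derivatives up to order $j$ are
bounded by $CW^3V^j$.

Expand $F_\e$ in the Chebyshev polynomials $T_i(2u-1)$. Its coefficients are bounded
by $CW^3$ and, after $j$ integrations by parts, by $CW^3V^ji^{-j}$. Let $P_\e$ be the
truncation at degree $n=\lceil VW^\eta\rceil$. For $j$ large in terms of $\eta$,
\[
\|F_\e-P_\e\|_\infty\le CW^3V^jn^{1-j}\le W^{-6}.
\]
The absolute values of the monomial coefficients of $T_i(2u-1)$ sum to
$T_i(3)\le6^i$. Therefore
\[
e^{-t^2/2}P_\e(e^{-t^2/2})=\sum_{s=1}^{n+1}c_s(\e)\,e^{-st^2/2},
\qquad\sum_s|c_s(\e)|\le CW^3\,6^n,
\]
where the functions $c_s$ are continuous and even in $\e$.

On $t>0$, the measure $e^{-st^2/2}dt$ is $\sqrt{\pi/(2s)}$ times the law of
$|Z|/\sqrt s$. We let $\nu$ put the mass $\sqrt{\pi/(2s)}\,c_s(\e)\,d\e$ at the point
$\ell\e/\sqrt s$, for all $s$ and all $\ell$. As the $c_s$ are even, the sign of $Z$
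plays no role. The contribution of each $\ell$ to the left-hand side
of~\eqref{eq:approx} is then at most
$2\pi W^{-6}\int_0^\infty e^{(\ell^2-1)t^2/2}dt\le CW^{-6}$, which
proves~\eqref{eq:approx}.

Since $\int\psi^*=\Gamma^*(\mathbf0)=0$, the total mass of $\nu$ is $O(W^{-5})$. We
cancel it with an atom at the origin, and~\eqref{eq:approx} still holds. Finally,
$n\le\tau W^{-\eta}+1$ and $\tau>W^{3\eta}$, so the total variation of $\nu$ is at
most $CW^46^n\le e^{\tau-1}\le1/\eps$.

\paragraph{Step 4: lifting to the sphere.}
Let $\z$ be uniform on the unit sphere of $\R^{d-2}$, and let $\mu_0$ be the signed
measure obtained from $\nu$ through
\[
\y\ \mapsto\ \x=\big(\y,\ \sqrt{1-\|\y\|^2}\;\z\big).
\]
Denote by $\Gamma_0$, $Q_0$ and $q_0$ the quantities $\Gamma$, $Q$ and $q$ computed
with $\mu_0$ in place of $\mu$. On the plane of the first two coordinates,
$\Gamma_0=\widehat{\nu^Z}$. Lemma~\ref{lem:inversion} is linear in $\mu$, so together
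with~\eqref{eq:Qcont}, \eqref{eq:cut} and~\eqref{eq:approx} it gives
\begin{equation}
\label{eq:Qzero}
Q_0(W\e_1,W\e_2)=\mathcal Q[\Gamma^*]+O(W^{-3}).
\end{equation}

We must bound $q_0$ at every vector $(\vv,\vv_\perp)\in\R^2\times\R^{d-2}$. As
$d\to\infty$, the law of $\sqrt{d-2}\,z_1$ tends to $\mathcal N(0,1)$ in total
variation, by Scheff\'e's lemma. The measure $\nu$ is fixed and $\Phidis$ is bounded.
So, for $d$ large enough and for all $(\vv,\vv_\perp)$, the number
$q_0(\vv,\vv_\perp)$ is within $1/W$ of
\[
\bar q=\int\E\Phidis\big(\vv\cdot\y+\sigma\sqrt{1-\|\y\|^2}\,Z\big)\,d\nu(\y),
\qquad\sigma=\frac{\|\vv_\perp\|}{\sqrt{d-2}}\,.
\]
With $s_\theta=\sqrt{\cos^2\theta+\sigma^2}$, the two formulas of
Lemma~\ref{lem:gauss} give
\[
\E\exp\bigg(\!-\frac{\big(\vv\cdot\y+\sigma\sqrt{1-\|\y\|^2}\,Z\big)^2}{2\cos^2\theta}\bigg)
=\frac{\cos\theta}{s_\theta}\,
\E\bigg[\cos\Big(\frac{\vv\cdot Z\y}{s_\theta}\Big)
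\exp\Big(\frac{\sigma^2\|Z\y\|^2}{2s_\theta^2}\Big)\bigg].
\]
We insert this in~\eqref{eq:polar} and make the substitution~\eqref{eq:subst}. With
$\alpha$ as in Lemma~\ref{lem:owen} and $\vv'=\vv/\sqrt{1+\sigma^2}$, we obtain
\[
\bar q=\frac2\pi\int_0^\alpha\!\!\int\cos\Big(\frac{\vv'\cdot\kk}{\cos\theta}\Big)
\exp\Big(\frac{\cos2\alpha}{\cos^2\theta}\,\frac{\|\kk\|^2}2\Big)\,d\nu^Z(\kk)\,d\theta.
\]
Here $\cos2\alpha\le\cos^2\theta$. By~\eqref{eq:approx}, replacing $\nu^Z$ by $\psi$
thus costs $O(W^{-5})$. As $\psi$ has compact support, we can then expand the
exponential:
\[
\bar q=\sum_{j\ge0}\frac1{j!}\Big(\!-\frac{\cos2\alpha}2\Big)^j
(\partial_1^2+\partial_2^2)^j\big(A_\alpha\widehat\psi\,\big)(\vv')+O(W^{-5}).
\]
The function $A_\alpha\widehat\psi$ has its spectrum in the ball of radius
$3W^{-\eta}$. By~\eqref{eq:tests} and~\eqref{eq:cut}, it is bounded by
$1+O(W^{-5})$. Lemma~\ref{lem:bernstein} therefore gives
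$|\bar q|\le\exp(9W^{-2\eta})+O(W^{-5})$, and so $\sup|q_0|\le1+\eta$ for large $W$.

\paragraph{Step 5: the two domains.}
The measure $\mu=\eps\mu_0/(1+\eta)$ has total mass zero and total variation at most
$1$. Adding the same nonnegative measure to its positive and negative parts, we
obtain probability distributions with $D_T-D_S=\mu$. They satisfy
$\dis^*(D_S,D_T)\le\eps$. By~\eqref{eq:value} and~\eqref{eq:Qzero}, for large $W$,
\[
Q(W\e_1,W\e_2)\ \ge\ \frac{1-6\eta}{1+\eta}\;\frac4{\pi^2}\,\eps\,\ln W\,\ln\big(W\sqrt\tau\big),
\]
and $(1-6\eta)/(1+\eta)\ge1-7\eta$.
\end{proof}


\end{document}
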